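\documentclass[11pt]{amsart}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[pdfborder={0 0 0}]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\sd}{\mathsf{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\1}{\mathbf{1}}
\DeclareMathOperator*{\essinf}{ess\,inf}
\DeclareMathOperator*{\esssup}{ess\,sup}
\numberwithin{equation}{section}

\begin{document}

\title[Schr\"odinger Bridges for Symmetric Diffusions]{Schr\"odinger Bridges for Symmetric Diffusions:\\ Convergence of Potentials at All Times}
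\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the small-noise limit of the Schr\"odinger potentials when the reference process is a symmetric diffusion, given only through its Dirichlet form. We prove that the potentials are strongly compact and that their cluster points are Kantorovich potentials for the intrinsic distance. At intermediate times they follow the Hopf--Lax evolution of the limit, an extension conjectured by Nutz and Wiesel. The marginals need only have finite entropic cost at one noise level. The diffusion must be irreducible and satisfy a localized Poincar\'e inequality along weakly null sequences. That inequality holds for every diffusion with transition densities, with no curvature or heat kernel bounds. It also holds for infinite-dimensional diffusions such as the Ornstein--Uhlenbeck process on Wiener space, where the limiting cost is infinite almost everywhere. A counterexample shows that the ordinary Poincar\'e inequality does not suffice, although it ensures convergence of the optimal values.
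\end{abstract}

\keywords{Schr\"odinger potentials; Kantorovich potentials; Dirichlet form; Entropic interpolation; Wiener space}
\subjclass[2020]{49Q22; 60J46; 60J60}

\maketitle

\section{Introduction and Main Result}

Let $\X$ be a Polish space with a $\sigma$-finite Borel measure $m$, and let $(\cE,\D)$ be a symmetric Dirichlet form on $L^2=L^2(m)$ with generator $\cL$ and semigroup $(P_t)$. We call it a \emph{symmetric diffusion} if $\cE(h,k)=\frac12\int\Gamma(h,k)\,dm$ for a carr\'e du champ $\Gamma:\D\times\D\to L^1(m)$ obeying the chain rule; see~\cite{BH}. Brownian motion corresponds to $\Gamma(h):=\Gamma(h,h)=|\nabla h|^2$. Throughout, the diffusion is \emph{irreducible}: $P_tz>0$ a.e.\ for all $t>0$ and all nonzero $z\ge0$. We write $\D_b=\D\cap L^\infty$ and denote by $m_t(dx,dy)=m(dx)P_t(x,dy)$ the symmetric measure representing~$P_t$.

Fix probability measures $\mu=a^2m$ and $\nu=b^2m$, where $a,b\ge0$, and let $\Pi(\mu,\nu)$ be the set of their couplings. The Schr\"odinger problem with noise level $\eps>0$ is
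\begin{equation}\label{eq:SP}
 I_\eps:=\inf_{\pi\in\Pi(\mu,\nu)}\eps H(\pi|R_\eps),\qquad R_\eps(dx,dy):=a(x)b(y)\,m_\eps(dx,dy),
\end{equation}
where $H$ is relative entropy. As $R_\eps$ has mass at most one, $I_\eps\in[0,\infty]$. For marginals of finite entropy, the weights $a,b$ merely subtract the constant $\frac\eps2[H(\mu|m)+H(\nu|m)]$ from the customary objective $\eps H(\pi|m_\eps)$. If $I_\eps<\infty$, there is a unique minimizer~$\pi_\eps$. Writing $(f\oplus g)(x,y)=f(x)+g(y)$, we call $(f_\eps,g_\eps)$ \emph{Schr\"odinger potentials} if
\begin{equation}\label{eq:pot}
 \frac{d\pi_\eps}{dR_\eps}=e^{(f_\eps\oplus g_\eps)/\eps}.
\end{equation}
Such a factorization is not automatic when $P_\eps$ has no density; cf.~\cite{FG}. All pairs of potentials $(f,g)$ in this paper are subject to the same conventions: $f$ is real-valued on $\{a>0\}$ and $-\infty$ elsewhere, likewise $g$ with $\{b>0\}$, and the additive constant is fixed by $\int\arctan f\,d\mu=0$. For $t\in(0,1)$, set
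\begin{equation}\label{eq:interp}
\begin{gathered}
 F_t=P_{\eps t}(ae^{f_\eps/\eps}),\qquad G_t=P_{\eps(1-t)}(be^{g_\eps/\eps}),\\
 \mu^\eps_t=F_tG_t\,m,\qquad \theta^\eps_t=\frac\eps2\log\frac{G_t}{F_t}.
\end{gathered}
\end{equation}
Then $\mu^\eps_t$ is the entropic interpolation, i.e., the law of the Schr\"odinger bridge at time~$t$. The function $\theta^\eps_t$ is the potential of its velocity field and connects $-f_\eps$ to~$g_\eps$.

The limiting problem involves the intrinsic distance, which in this generality is a distance between sets. Let $\cB$ be the collection of Borel sets of finite positive measure. Let $\D_0$ be the class of bounded functions $h$ that belong locally to $\D$, in the sense of~\cite{AH}, and satisfy $\Gamma(h)\le1$. Define
\[
 d(A,B)=\sup_{h\in\D_0}\Big(\essinf_Bh-\esssup_Ah\Big),\qquad A,B\in\cB.
\]
We use two results of Hino--Ram\'irez~\cite{HR} and Ariyoshi--Hino~\cite{AH}. First,
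\begin{equation}\label{eq:HR}
 \lim_{t\to0}t\log m_t(A\times B)=-\tfrac12d(A,B)^2,\qquad A,B\in\cB.
\end{equation}
Second, for $A\in\cB$ there is a function $d_A:\X\to[0,\infty]$ with $d(A,B)=\essinf_Bd_A$ such that, for each $M>0$, $d_A\wedge M$ is the largest element of $\D_0$ that vanishes on $A$ and is bounded by $M$.

Let $K_0$ be the set of pairs of measurable functions $u,v:\X\to[-\infty,\infty)$ with
\[
 \essinf_Au+\essinf_Bv\le\tfrac12d(A,B)^2,\qquad A,B\in\cB.
\]
The dual Monge--Kantorovich problem is
\begin{equation}\label{eq:MK}
 I_0:=\sup\{J(u,v):(u,v)\in K_0\text{ bounded}\},\qquad J(u,v):=\int u\,d\mu+\int v\,d\nu.
\end{equation}
Write $u^L=(u\wedge L)\vee(-L)$. We call $(f,g)\in K_0$ \emph{Kantorovich potentials} if $J(f^L,g^L)\to I_0$ as $L\to\infty$. For integrable $f,g$, this means $J(f,g)=I_0$. Their Hopf--Lax evolutions are
\begin{equation}\label{eq:HL}
 \phi^+_t=\essinf_{A\in\cB}\Big[\frac{d_A^2}{2t}-\essinf_Af\Big],\qquad
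 \phi^-_t=\esssup_{B\in\cB}\Big[\essinf_Bg-\frac{d_B^2}{2(1-t)}\Big],
\end{equation}
where the outer operations are taken in the lattice of measurable functions. On manifolds, $\mathrm{RCD}$ spaces and Wiener space, $K_0$ is the usual constraint $u\oplus v\le\sd^2/2$ for the underlying metric $\sd$, and $I_0=\frac12W_2^2(\mu,\nu)$; see Lemma~\ref{le:metric}.

Our condition on the diffusion is a Poincar\'e inequality that can be localized but is imposed only along weakly null sequences.

\medskip
\noindent\textbf{Condition (P).} \emph{There are $\lambda>0$ and a set $\cW\subset\D_b$, dense in $L^2$, such that}
\begin{equation}\label{eq:P}
 \liminf_{n\to\infty}\int\big(\Gamma(h_n)-\lambda h_n^2\big)\,w^2\,dm\ge0,\qquad w\in\cW,
\end{equation}
\emph{whenever $h_n\in\D_b$ and $h_n\to0$ in the weak* topology of $L^\infty$.}
\medskip

This condition holds as soon as $P_t(x,\cdot)\ll m$, however irregular the densities may be (Proposition~\ref{pr:density}). It also holds for uniformly log-concave measures in infinite dimensions and is preserved by uniformly elliptic, measurable changes of the coefficients (Proposition~\ref{pr:logconcave}). For comparison, we say that there is a \emph{spectral gap} if $m(\X)=1$, $1\in\D$ and $\cE(h)\ge\gamma\operatorname{Var}_m(h)$ for some $\gamma>0$. A spectral gap gives~\eqref{eq:P} for the weight $w=1$.

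\begin{theorem}\label{th:main}
Let \textup{(P)} hold and let $I_\tau<\infty$ for some $\tau>0$.
\begin{itemize}
\item[(a)] For each $\eps\in(0,\tau]$, Schr\"odinger potentials exist and are unique. Moreover, $I_\eps\downarrow I_0$ as $\eps\downarrow0$.
\item[(b)] Every sequence $\eps_n\to0$ has a subsequence along which $f_{\eps_n}$ converges in $\mu$-probability and $g_{\eps_n}$ converges in $\nu$-probability. Any such limit $(f,g)$ is a pair of Kantorovich potentials. The convergence holds in $L^1(\mu)\times L^1(\nu)$ if $H(\mu\otimes\nu|R_\tau)<\infty$, or if there is a spectral gap and $a^2,b^2\in L^2$.
\item[(c)] Let $(f_{\eps_n},g_{\eps_n})\to(f,g)$ as in \textup{(b)}. For each $t\in(0,1)$, the functions $\phi_t^-\le\phi_t^+$ are a.e.\ finite, and the distance from $\theta^{\eps_n}_t$ to $[\phi^-_t,\phi^+_t]$ tends to zero in $m$-measure on sets of finite measure. For either sign and all $\delta>0$,
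\[
 \sup_{0<t<1}\mu^{\eps_n}_t\big(|\theta^{\eps_n}_t-\phi^\pm_t|>\delta\big)\to0,
\]
and for all $\eps\in(0,\tau]$,
\[
 \sup_{0<t<1}\|\theta^\eps_t-\phi^\pm_t\|_{L^1(\mu^\eps_t)}\le\|f_\eps-f\|_{L^1(\mu)}+\|g_\eps-g\|_{L^1(\nu)}+\eps.
\]
\end{itemize}
In particular, no subsequence is needed when the Kantorovich potentials are unique.
\end{theorem}

The hypothesis on the marginals is necessary for~\eqref{eq:SP} to have a solution of finite entropy. The second result shows that the localization in (P) cannot be dropped. It also shows that compactness of the potentials is a strictly finer property than convergence of the values.

\begin{theorem}\label{th:counter}
There exist a symmetric diffusion with a spectral gap, marginals with bounded densities and a sequence $\eps_n\to0$ such that the assertions of Theorem~\ref{th:main}\,\textup{(a)} hold with $\tau=1$, but no subsequence of $(f_{\eps_n},g_{\eps_n})$ converges in probability.
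\end{theorem}

The convergence of Schr\"odinger's problem to optimal transport goes back to Mikami~\cite{Mi} and L\'eonard~\cite{Le12}; see also~\cite{Le14,MTV}. On the dual side, our starting point is the work of Nutz and Wiesel~\cite{NW}. They prove $L^1$-compactness of the potentials for continuous, integrable costs, and for dominated families of costs converging locally uniformly to such a cost. If $P_\eps$ has a density~$p_\eps$, then~\eqref{eq:SP} is their problem with cost $c_\eps(x,y)=-\eps\log[p_\eps(x,y)/(a(x)b(y))]$, so that their result requires locally uniform heat kernel asymptotics and global bounds. Chiarini, Conforti, Greco and Tamanini~\cite{CCGT} adapt that argument to manifolds with a lower Ricci bound, where they also obtain convergence of the gradients. Intermediate times are treated by Gigli and Tamanini~\cite{GT} on $\mathrm{RCD}^*(K,N)$ spaces with $N<\infty$, for marginals with bounded densities and bounded supports. In view of that work, Nutz and Wiesel conjecture that their theorem extends to intermediate times. Part~(c) confirms this for diffusion bridges. Static problems with discontinuous costs are studied in~\cite{BDK}, and~\cite{MP} is a recent reference on finer asymptotics of the potentials.

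Theorem~\ref{th:main} assumes nothing about curvature, dimension, moments or the asymptotics of $p_\eps$. It covers diffusions with measurable coefficients, sub-Riemannian manifolds and all $\mathrm{RCD}(K,\infty)$ spaces. It also covers situations where no cost $c_\eps$ exists because $R_\eps$ is singular to $\mu\otimes\nu$. On Wiener space, it produces the Kantorovich potentials of Feyel and \"Ust\"unel~\cite{FU} as $L^1$-limits of Schr\"odinger potentials (Corollary~\ref{co:Wiener}). It does not contain the theorem of~\cite{NW}, which allows singular marginals and costs unrelated to any diffusion.

The proof in~\cite{NW} transfers a modulus of continuity from the cost to the potentials. No such modulus is available here, and we use two other ingredients. The first is that $(f_\eps,g_\eps)$ maximizes the fixed linear functional $J$ over a set $K_\eps$, defined by an operator norm, and that these sets decrease to $K_0$. Thus estimates at the single level $\tau$ apply to all smaller noise levels. This is a dual form of the monotonicity of $\eps\mapsto I_\eps$, which is known under curvature bounds from Conforti and Tamanini~\cite{CT}. A related monotonicity in discrete time is due to Sa\u{g}lam~\cite{Sa}.

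The second ingredient rules out oscillations. Given two almost optimal pairs whose difference is weakly small, we add to their average a positive function of that difference. Condition~(P) and the strict convexity of the Hamiltonian show that the result is still asymptotically admissible, so optimality forces the difference to be strongly small. This step draws on the exponential weights of Davies~\cite{Da}, the weak limits of logarithms of heat flows in~\cite{HR}, and the time-dependent exponents of Bobkov, Gentil and Ledoux~\cite{BGL}.

Section~\ref{se:aux} studies the sets $K_\eps$ and constructs the potentials. Parts (a) and (b) of Theorem~\ref{th:main} are proved in Section~\ref{se:proof}, and part~(c) in Section~\ref{se:times}. Section~\ref{se:examples} verifies the hypotheses for the examples above, and Section~\ref{se:counter} proves Theorem~\ref{th:counter}.

\section{Auxiliary Results}\label{se:aux}

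We write $\langle\cdot,\cdot\rangle$ for the inner product of $L^2$, and $\|\cdot\|$ for its norm and for the operator norm. We fix $\chi\in L^2$ with $0<\chi\le1$ and extend $\Gamma$ to $\D+\R$ by ignoring constants. For $\eps>0$, let $K_\eps$ be the set of pairs of measurable functions $u,v:\X\to[-\infty,\infty)$ such that $\|e^{u/\eps}P_\eps e^{v/\eps}\|\le1$; that is,
\begin{equation}\label{eq:K}
 \int z(x)z'(y)\,e^{(u(x)+v(y))/\eps}\,m_\eps(dx,dy)\le\|z\|\,\|z'\|,\qquad z,z'\in L^2_+.
\end{equation}
With $(u,v)$, this set contains every smaller pair and every $(u+c,v-c)$, $c\in\R$. By Fatou's lemma, it is closed under a.e.\ convergence. We begin with Schur's test.

\begin{lemma}\label{le:Schur}
Let $F,G:\X\to[0,\infty)$ be measurable, neither of them a.e.\ zero. Then
\[
 \Big(\frac\eps2\log\frac F{P_\eps G},\ \frac\eps2\log\frac G{P_\eps F}\Big)\in K_\eps.
\]
\end{lemma}

\begin{proof}
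The integrand in~\eqref{eq:K} is the product of $z(x)\sqrt{G(y)/P_\eps G(x)}$ and $z'(y)\sqrt{F(x)/P_\eps F(y)}$. Apply the Cauchy--Schwarz inequality.
\end{proof}

\begin{lemma}\label{le:mono}
If $0<\eps<\tau$, then $K_\eps\subset K_\tau$.
\end{lemma}

\begin{proof}
Let $(u,v)\in K_\eps$. As $K_\tau$ is closed, we may assume that $u,v$ are bounded above. For $\delta>0$ and large $M$, the pair $(u\vee(-M)-\delta,\,v\vee(-M))$ then has operator norm less than one. Hence we may assume that $u,v$ are bounded and $\|e^{u/\eps}P_\eps e^{v/\eps}\|<1$.

For $s>0$, let $S=P_s/s$ and $Q_t=e^{-t/s}e^{tS}$. By the spectral theorem, $\|Q_t-P_t\|\to0$ as $s\to0$, for each $t>0$. Thus $T:=e^{u/\eps}Q_\eps e^{v/\eps}$ has norm less than one for small~$s$, and it suffices to deduce that $\|e^{u/\tau}Q_\tau e^{v/\tau}\|\le1$.

A Neumann series gives strictly positive solutions $\tilde F,\tilde G\in L^2$ of $\tilde F=\chi+T\tilde G$ and $\tilde G=\chi+T^*\tilde F$. The functions $F=e^{u/\eps}\tilde F$ and $G=e^{v/\eps}\tilde G$ satisfy
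\begin{equation}\label{eq:super}
 e^{2u/\eps}Q_\eps G\le F,\qquad e^{2v/\eps}Q_\eps F\le G.
\end{equation}
In this proof, put $F_t=Q_{\eps t}F$, $G_t=Q_{\eps(1-t)}G$ and $\varphi_t=\frac\eps2\log(G_t/F_t)$ for $t\in[0,1]$. On nonnegative functions we have $Q_{t'}\ge e^{-(t'-t)/s}Q_t$ for $t'\ge t$, and $Q_\eps\ge\eps e^{-\eps/s}S$. Together with~\eqref{eq:super}, this shows that $F_t$ and $G_t$ lie between two positive multiples of~$F$, uniformly in $t$, and that $SF_t,SG_t\le CF$. Therefore $\varphi$ is bounded and has the bounded time derivative
\[
 \dot\varphi_t=\eps^2\Big(\frac1s-\frac{SF_t}{2F_t}-\frac{SG_t}{2G_t}\Big).
\]
Moreover, $\varphi_0\le-u$ and $\varphi_1\ge v$ by~\eqref{eq:super}.

Let $\sigma=m_s/s$ and $\Delta_t(x,y)=\varphi_t(x)-\varphi_t(y)$. For $z\in L^2_+$, the symmetry of $\sigma$ and the inequality of arithmetic and geometric means give
\begin{align*}
 \int z^2\Big(\frac{SF_t}{2F_t}+\frac{SG_t}{2G_t}\Big)dm
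 &=\frac12\int\Big(z(x)^2\frac{F_t(y)}{F_t(x)}+z(y)^2\frac{G_t(x)}{G_t(y)}\Big)d\sigma\\
 &\ge\int z(x)z(y)e^{\Delta_t/\eps}\,d\sigma=\int z(x)z(y)\cosh(\Delta_t/\eps)\,d\sigma.
\end{align*}
It follows that
\begin{equation}\label{eq:cosh}
 \int\dot\varphi_tz^2\,dm\le\frac{\eps^2}s\langle z,z-P_sz\rangle-\int z(x)z(y)\,\eps^2\big(\cosh(\Delta_t/\eps)-1\big)\,d\sigma.
\end{equation}
We have $\langle z,z-P_sz\rangle\ge0$, and the power series shows that $\eps^2(\cosh(r/\eps)-1)$ is nonincreasing in $\eps$. Hence~\eqref{eq:cosh} remains true, for the same $\varphi$, with $\tau$ in place of~$\eps$. Applying it to $z_t=e^{\varphi_t/\tau}Q_{\tau t}z$ yields
\[
 \frac\tau2\frac d{dt}\|z_t\|^2=\int\dot\varphi_tz_t^2\,dm-\frac{\tau^2}s\|z_t\|^2+\tau^2\int z_t(x)z_t(y)\cosh(\Delta_t/\tau)\,d\sigma\le0.
\]
Thus $\|e^{v/\tau}Q_\tau z\|\le\|z_1\|\le\|z_0\|\le\|e^{-u/\tau}z\|$, which is the desired bound for the adjoint.
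\end{proof}

\begin{lemma}\label{le:K0}
We have $K_0=\bigcap_{\eps>0}K_\eps$. Moreover, $d_A<\infty$ a.e.\ for all $A\in\cB$.
\end{lemma}

\begin{proof}
The inclusion ``$\supset$'' follows from~\eqref{eq:HR} and~\eqref{eq:K} with $z=\1_A$, $z'=\1_B$. Conversely, let $(u,v)\in K_0$ and $\eps>0$. By approximation from below, we may assume that $u,v$ take finitely many values and that $A=\{u>-\infty\}$ and $B=\{v>-\infty\}$ belong to $\cB$. Then~\eqref{eq:HR} shows that $Z_t=\int e^{(u\oplus v)/t}\,dm_t$ satisfies $\limsup_{t\to0}t\log Z_t\le0$. Let $(u_t,v_t)\in K_t$ be the pair of Lemma~\ref{le:Schur} for $F=e^{u/t}$ and $G=e^{v/t}$. As
\[
 \int_Ae^{2(u-u_t)/t}\,dm=Z_t=\int_Be^{2(v-v_t)/t}\,dm,
\]
we have $(u\wedge u_t,v\wedge v_t)\to(u,v)$ in measure as $t\to0$. These pairs are in $K_\eps$ for $t<\eps$ by Lemma~\ref{le:mono}, and hence so is $(u,v)$.

If $d(A,B)=\infty$, any pair that is constant on $A$ and $B$, respectively, and $-\infty$ elsewhere belongs to $K_0\subset K_1$. This forces $m_1(A\times B)=0$, contrary to irreducibility. So $\essinf_Bd_A<\infty$ for all $B\in\cB$.
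\end{proof}

The truncation $r\mapsto r^L$ is odd, nondecreasing and $1$-Lipschitz. Consequently,
\begin{equation}\label{eq:trunc}
 -(u\oplus v)^-\le u^L\oplus v^L\le(u\oplus v)^+.
\end{equation}
In particular, $K_0$ is stable under truncation. The first part of the next lemma is the device used in~\cite{BS} to handle non-integrable potentials.

\begin{lemma}\label{le:int}
Let $\pi\in\Pi(\mu,\nu)$.
\begin{itemize}
\item[(i)] If $u$ is $\mu$-a.s.\ finite, $v$ is $\nu$-a.s.\ finite and $(u\oplus v)^+\in L^1(\pi)$, then $\int u\oplus v\,d\pi=\lim_LJ(u^L,v^L)$.
\item[(ii)] If $H(\pi|R_\eps)<\infty$, the functions $(u\oplus v)^+$, $(u,v)\in K_\eps$, are uniformly integrable under $\pi$, and $\int u\oplus v\,d\pi\le\eps H(\pi|R_\eps)$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (i) follows from~\eqref{eq:trunc}, using dominated convergence for the positive parts and Fatou's lemma for the negative parts. For (ii), let $\ell=\log(d\pi/dR_\eps)\in L^1(\pi)$ and $\xi=(u\oplus v)/\eps-\ell$. Taking $z=a$ and $z'=b$ in~\eqref{eq:K} gives $\int e^\xi\,d\pi\le1$. Hence $\xi^+$ is bounded in $L^2(\pi)$, and $\int\xi\,d\pi\le0$ by Jensen's inequality.
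\end{proof}

\begin{lemma}\label{le:dual}
We have $I_\eps=\sup\{J(u,v):(u,v)\in K_\eps\cap(L^1(\mu)\times L^1(\nu))\}$ for all $\eps>0$. In particular, $I_0\le I_\eps\le I_\tau$ for $0<\eps\le\tau$.
\end{lemma}

\begin{proof}
The inequality ``$\ge$'' is contained in Lemma~\ref{le:int}\,(ii). For the converse, we start from the classical duality
\[
 I_\eps=\sup\Big\{J(u,v):u,v\in C_b(\X),\ \int e^{(u\oplus v)/\eps}\,dR_\eps=1\Big\}.
\]
This is the Fenchel--Moreau theorem: with $R_\eps$ held fixed, the minimal value of $\eps H(\cdot|R_\eps)$ is a convex, weakly lower semicontinuous function of the marginals, with conjugate $\eps\log\int e^{(u\oplus v)/\eps}\,dR_\eps$. Given such $u,v$, let $(\tilde u,\tilde v)\in K_\eps$ be the pair of Lemma~\ref{le:Schur} for $F=ae^{u/\eps}$ and $G=be^{v/\eps}$. Then
\[
 \int e^{2(u-\tilde u)/\eps}\,d\mu=\langle F,P_\eps G\rangle=1.
\]
Thus $\tilde u^-\in L^1(\mu)$ and $\int\tilde u\,d\mu\ge\int u\,d\mu$, and likewise for $\tilde v$. The pairs $(\tilde u\wedge n,\tilde v\wedge n)$ now yield ``$\le$''. The last claim follows from Lemmas~\ref{le:mono} and~\ref{le:K0}.
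\end{proof}

The next lemma gives a form of the uniform positivity improving property, whose relation to Poincar\'e inequalities is studied in~\cite{Ai}.

\begin{lemma}\label{le:UPI}
Suppose that \textup{(P)} holds or that there is a spectral gap. For all $\eps,\delta>0$,
\[
 \inf\{R_\eps(A\times B):\mu(A)\ge\delta,\ \nu(B)\ge\delta\}>0.
\]
\end{lemma}

\begin{proof}
Suppose that $\mu(A_n),\nu(B_n)\ge\delta$ and $R_\eps(A_n\times B_n)=\gamma_n^2\to0$. We may take $A_n\subset\{a>0\}$ and $B_n\subset\{b>0\}$. By Markov's inequality, the sets
\[
 A'_n=A_n\cap\{P_\eps(b\1_{B_n})\le\gamma_na\},\qquad B'_n=B_n\cap\{P_\eps(a\1_{A_n})\le\gamma_nb\}
\]
satisfy $\mu(A'_n),\nu(B'_n)\ge\delta-\gamma_n$. Lemma~\ref{le:Schur} gives $\|\1_{A'_n}P_\eps\1_{B'_n}\|\le\gamma_n$, and then Lemma~\ref{le:mono} gives $\|\1_{A'_n}P_t\1_{B'_n}\|\le\gamma_n^{\eps/t}$ for $t\ge\eps$. Set
\[
 z_n=\chi\1_{A'_n},\qquad r_n=\int_0^\infty e^{-t}P_{\eps+t}z_n\,dt.
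\]
Then $0\le r_n\le1$, $\cL r_n\le r_n$ and $\|\1_{B'_n}r_n\|\to0$. Choose $\eta_n\to0$, $\eta_n>0$, such that $\nu(r_n\le\eta_n)\ge\delta/2$ for large $n$, and let $\ell_n=\log(1+r_n/\eta_n)$. For $w\in\D_b$, testing $\cL r_n\le r_n$ with $w^2/(r_n+\eta_n)$ gives
\[
 \frac12\int w^2\Gamma(\ell_n)\,dm-\int w\Gamma(w,\ell_n)\,dm\le\|w\|^2,
\]
so that $\int w^2\Gamma(\ell_n)\,dm$ is bounded. The functions $h_n=\ell_n/\log(1+1/\eta_n)$ take values in $[0,1]$ and satisfy $\int w^2\Gamma(h_n)\,dm\to0$.

Pass to a weak* convergent subsequence of $(h_n)$. Applying (P) to the differences $h_n-h_k$ shows that it is Cauchy in $L^2(w^2m)$ for $w\in\cW$, and by density also for $w=\chi$. Under a spectral gap, the same holds with $w=1$. In both cases, $h_n\to h$ a.e.\ along a subsequence. By the choice of $\eta_n$ we have $\nu(h=0)\ge\delta/2$, and on $\{h=0\}$,
\[
 r_n\le\eta_n(1+1/\eta_n)^{h_n}\to0.
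\]
However, along a further subsequence, $z_n$ has a weak limit $z\ge0$, and $z\ne0$ because $\liminf\mu(A'_n)>0$. The weak limit $\int_0^\infty e^{-t}P_{\eps+t}z\,dt$ of $r_n$ is then a.e.\ positive, a contradiction.
\end{proof}

\begin{lemma}\label{le:tight}
In the setting of Lemma~\ref{le:UPI}, let $I_\tau<\infty$. Consider all $(u,v)\in K_\tau$ with $\int\arctan u\,d\mu=0$ and $\int u\oplus v\,d\pi_\tau\ge-1$. The functions $u$ are bounded in $\mu$-probability and the functions $v$ are bounded in $\nu$-probability.
\end{lemma}

\begin{proof}
As $\int e^{(u\oplus v)/\tau}\,dR_\tau\le1$, Lemma~\ref{le:UPI} gives constants $C_\delta$ such that
\begin{equation}\label{eq:quant}
 \mu(u\ge\alpha)\ge\delta\ \text{ and }\ \nu(v\ge\beta)\ge\delta\quad\Longrightarrow\quad\alpha+\beta\le C_\delta.
\end{equation}
The normalization implies $\mu(u\ge-1)\ge1/3$ and $\mu(u\le1)\ge1/3$. By Lemma~\ref{le:int}\,(ii), $u\oplus v$ is bounded in $L^1(\pi_\tau)$, so that $\nu(v\ge-M)\ge1/4$ for a uniform constant~$M$. Now~\eqref{eq:quant} bounds $u^+$ and $v^+$ in probability. For the negative parts, use $u^-(x)\le|u(x)+v(y)|+v^+(y)$ and its analogue under $\pi_\tau$.
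\end{proof}

The construction of the potentials starts from a maximizing sequence, in the spirit of~\cite{Cs}.

\begin{lemma}\label{le:exist}
In the setting of Lemma~\ref{le:UPI}, let $I_\eps<\infty$. Then Schr\"odinger potentials $(f_\eps,g_\eps)$ exist, are unique, and belong to $K_\eps$.
\end{lemma}

\begin{proof}
We first show that if $h_j\oplus k_j\to0$ in $R_\eps$-measure, then
\begin{equation}\label{eq:split}
 h_j-c_j\to0\ \text{ in $\mu$-probability},\qquad k_j+c_j\to0\ \text{ in $\nu$-probability},
\end{equation}
where $c_j$ is a median of $h_j$. For $\delta<1/2$, let $\alpha^-_j\le\alpha^+_j$ be quantiles of $h_j$ at the levels $\delta$ and $1-\delta$, and let $\beta^-_j\le\beta^+_j$ be those of $k_j$. Lemma~\ref{le:UPI} yields $\limsup(\alpha^+_j+\beta^+_j)\le0\le\liminf(\alpha^-_j+\beta^-_j)$. Hence $\alpha_j^\pm-c_j\to0$ and $\beta_j^\pm+c_j\to0$, which proves~\eqref{eq:split}. Uniqueness follows by applying this to a constant sequence.

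By Lemma~\ref{le:dual}, there are integrable $(u_n,v_n)\in K_\eps$ with $J(u_n,v_n)\to I_\eps$ and $\int\arctan u_n\,d\mu=0$. They are bounded in probability by Lemma~\ref{le:tight}. Let $\ell=\log(d\pi_\eps/dR_\eps)$, $N=\{\ell=-\infty\}$ and $\xi_n=(u_n\oplus v_n)/\eps-\ell$. Then $\int\xi_n\,d\pi_\eps\to0$ and
\[
 \int(e^{\xi_n}-1-\xi_n)\,d\pi_\eps+\int_Ne^{(u_n\oplus v_n)/\eps}\,dR_\eps\le-\int\xi_n\,d\pi_\eps.
\]
Both terms on the left are nonnegative and therefore tend to zero. The marginals of $R_\eps$ are absolutely continuous with respect to $\mu$ and $\nu$, so that $u_n\oplus v_n$ is bounded in $R_\eps$-measure. It follows that $R_\eps(N)=0$ and $u_n\oplus v_n\to\eps\ell$ in $R_\eps$-measure.

Now~\eqref{eq:split} applies to $(u_n-u_k,v_n-v_k)$ as $n,k\to\infty$. The normalization and the boundedness in probability force the constants to tend to zero. Thus $(u_n,v_n)$ converges in probability. The limit satisfies~\eqref{eq:pot} and lies in the closed set $K_\eps$.
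\end{proof}

Convergence in $L^1$ will follow from the property
\begin{equation}\label{eq:U}
 \{(u\oplus v)^+:(u,v)\in K_\tau\}\ \text{ is uniformly integrable under }\mu\otimes\nu.
\end{equation}
By Lemma~\ref{le:dual}, this property implies $I_\tau<\infty$.

\begin{lemma}\label{le:U}
Property~\eqref{eq:U} holds if $H(\mu\otimes\nu|R_\tau)<\infty$. It holds for every $\tau>0$ if there is a spectral gap and $a^2,b^2\in L^2$.
\end{lemma}

\begin{proof}
The first claim is Lemma~\ref{le:int}\,(ii). For the second, let $(u,v)\in K_\tau$, $A=\{u\ge\alpha\}$ and $B=\{v\ge\beta\}$, and suppose that $q:=\sqrt{m(A)m(B)}>0$. For $t=\tau+\gamma^{-1}\log(2/q)$, Lemma~\ref{le:mono} and the spectral gap give
\[
 qe^{-(\alpha+\beta)/t}\ge m_t(A\times B)\ge q^2-qe^{-\gamma t}\ge q^2/2.
\]
As $\mu(A)\nu(B)\le q\|a^2\|\|b^2\|$, we obtain $\alpha+\beta\le C(1+\log^2\mu(A)+\log^2\nu(B))$. Take $\alpha=u(x)$ and $\beta=v(y)$. Under $\mu$, the variable $x\mapsto\mu(u\ge u(x))$ is stochastically larger than a uniform variable on $[0,1]$, and similarly for $v$. Hence $(u\oplus v)^+$ is bounded in $L^2(\mu\otimes\nu)$.
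\end{proof}

\section{Proof of the Main Result}\label{se:proof}

In the next two statements we assume~\eqref{eq:P} with some $\lambda\ge0$. For $\lambda=0$ and $\cW=\D_b$ this is no restriction, a case that will serve in Section~\ref{se:counter}. A bounded function $\Psi$ on $[0,1]\times\X$ is called a \emph{path} if, after subtracting a constant, it lies in $C([0,1];L^2)\cap C^1((0,1];L^2)\cap C((0,1];\D)$. We write
\[
 \mathcal H(\Psi)=\partial_t\Psi+\tfrac12\Gamma(\Psi)
\]
for the Hamilton--Jacobi operator. We first show that approximate subsolutions have admissible endpoints.

\begin{lemma}\label{le:sub}
Let $\Psi^n$ be uniformly bounded paths such that
\begin{align}
 &\int_0^1\!\!\int w^2\Gamma(\Psi^n_t)\,dm\,dt\le C\big(\|w\|^2+\cE(w)\big),&&w\in\D_b,\label{eq:energy}\\
 &\gamma_n(w):=\int_0^1\Big(\int w^2\,\mathcal H(\Psi^n)_t\,dm\Big)^+dt\to0,&&w\in\cW.\label{eq:almost}
\end{align}
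If $(-\Psi^n_0,\Psi^n_1)\to(U,V)$ weak* in $L^\infty$, then $(U,V)\in K_0$.
\end{lemma}

\begin{proof}
Fix $\eta\in(0,1)$ and put $\Phi^n_t=\eta^{-1}\int_t^{t+\eta}\Psi^n_s\,ds$ for $t\in[0,1-\eta]$. Then $\Phi^n$ and $\partial_t\Phi^n$ are uniformly bounded. For $t>0$, Jensen's inequality gives
\begin{equation}\label{eq:moll}
 \int w^2\Gamma(\Phi^n_t)\,dm\le\frac C\eta\big(\|w\|^2+\cE(w)\big),\qquad
 \int w^2\,\mathcal H(\Phi^n)_t\,dm\le\frac{\gamma_n(w)}\eta.
\end{equation}
Along a subsequence, $(-\Phi^n_0,\Phi^n_{1-\eta})$ has a weak* limit $(U',V')$. For $s\le t$ we have $\int w^2(\Psi^n_t-\Psi^n_s)\,dm\le\gamma_n(w)$. As $\{w^2:w\in\cW\}$ is dense in $L^1_+(m)$, it follows that $U'\ge U$ and $V'\ge V$.

Fix $\eps>0$ and a nonzero $z\in\D_b$ with $z\ge0$, and set $z_t=P_{\eps t}z$. By~\eqref{eq:moll}, the sequence $(\Phi^n)$ is bounded for the Hilbert seminorm whose square is
\[
 \int_0^{1-\eta}\!\!\int z_t^2\big((\partial_t\Phi_t)^2+\Gamma(\Phi_t)\big)\,dm\,dt+\int\chi^2(\Phi_0^2+\Phi_{1-\eta}^2)\,dm.
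\]
Hence there are convex combinations $\hat\Phi^n$ of $\Phi^n,\Phi^{n+1},\dots$ that form a Cauchy sequence for this seminorm. Then $(-\hat\Phi^n_0,\hat\Phi^n_{1-\eta})\to(U',V')$ in $L^2(\chi^2m)$, and $\mathcal H(\hat\Phi^n)$ converges in $L^1(z_t^2\,dm\,dt)$ to some function $e$. As $z_t>0$, we may assume that these limits also hold a.e.

The functions $\mathcal H(\hat\Phi^n)$ are uniformly bounded below. Convexity of $\mathcal H$, \eqref{eq:moll} and Fatou's lemma therefore show that for a.e.\ $t$, we have $\int w^2e_t\,dm\le0$ for all $w\in\cW$. By density and Fatou's lemma, this extends to all $w\in L^2$. So $e\le0$, and $\mathcal H(\hat\Phi^n)^+\to0$ in $L^1(z_t^2\,dm\,dt)$.

For $\Phi=\hat\Phi^n$, the chain rule and the Cauchy--Schwarz inequality give
\begin{align*}
 \frac d{dt}\int e^{2\Phi_t/\eps}z_t^2\,dm
 &=\int e^{2\Phi_t/\eps}\Big(\frac2\eps z_t^2\,\partial_t\Phi_t-2z_t\Gamma(\Phi_t,z_t)-\eps\Gamma(z_t)\Big)dm\\
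 &\le\frac2\eps\int e^{2\Phi_t/\eps}z_t^2\,\mathcal H(\Phi)_t\,dm.
\end{align*}
Integrating and letting $n\to\infty$, we find $\|e^{V/\eps}P_{\eps(1-\eta)}z\|\le\|e^{-U/\eps}z\|$. Now let $\eta\to0$. The functions $z$ are dense in $L^2_+$, so $(U,V)\in K_\eps$, and Lemma~\ref{le:K0} applies.
\end{proof}

The following is the central estimate. Set
\[
 \psi(r)=\frac{r^2}{1+r^2},\qquad\kappa=\min\Big\{\frac14,\frac\lambda{32}\Big\},
\]
and note that $|\psi'|\le1$ and $|\psi''|\le2$. It will be important that $\kappa$ does not depend on the bound $L$ below.

\begin{proposition}\label{pr:gain}
Let $\eps_n\to0$, and let $u_n,v_n:\X\to[-L,L]$ be measurable with $\|e^{u_n/\eps_n}P_{\eps_n}e^{v_n/\eps_n}\|\le2$. Along a subsequence,
\[
 \limsup_{n,k\to\infty}\Big[\frac{J(u_n,v_n)+J(u_k,v_k)}2+\kappa\,J\big(\psi(u_n-u_k),\psi(v_n-v_k)\big)\Big]\le I_0.
\]
\end{proposition}

\begin{proof}
\textit{Step 1.} Consider the uniformly bounded paths
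\[
 \varphi^n_t=-\eps_n\log\Big(P_{\eps_nt}(\chi e^{u_n/\eps_n})+e^{-L/\eps_n}\Big),
\]
for which $\varphi^n_t-L\in\D_b$ when $t>0$. We have $\varphi^n_0\le-u_n-\eps_n\log\chi$ and
\[
 e^{(v_n-\varphi^n_1)/\eps_n}\le1+e^{v_n/\eps_n}P_{\eps_n}(\chi e^{u_n/\eps_n}),
\]
where the last term has $L^2$-norm at most $2\|\chi\|$. Therefore
\begin{equation}\label{eq:ends}
 (u_n+\varphi^n_0)^+\to0,\quad(v_n-\varphi^n_1)^+\to0\quad\text{in measure on sets of finite measure.}
\end{equation}
By the chain rule, $\varphi^n$ solves the viscous Hamilton--Jacobi equation
\begin{equation}\label{eq:HJB}
 \int\zeta\,\mathcal H(\varphi^n)_t\,dm=-\frac{\eps_n}2\int\Gamma(\zeta,\varphi^n_t)\,dm,\qquad\zeta\in\D_b,\ t>0.
\end{equation}
For $\zeta=w^2$ with $w\in\D_b$, this implies
\[
 \frac d{dt}\int w^2\varphi^n_t\,dm+\frac14\int w^2\Gamma(\varphi^n_t)\,dm\le2\eps_n^2\cE(w).
\]
Hence $(\varphi^n)$ satisfies~\eqref{eq:energy}, and $t\mapsto\int w^2\varphi^n_t\,dm-2\eps_n^2\cE(w)t$ is nonincreasing. Apply Helly's selection theorem for countably many $w$ whose squares are dense in $L^1_+(m)$. We obtain a subsequence along which $\varphi^n_t$ converges weak* for every $t\in[0,1]$. This is the subsequence in the statement.

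\medskip
\textit{Step 2.} Let $n,k\to\infty$ along a sequence of pairs attaining the upper limit. Suppressing the indices, define
\[
 h_t=\varphi^n_t-\varphi^k_t,\qquad\Psi_t=\frac{\varphi^n_t+\varphi^k_t}2+\kappa(2t-1)\psi(h_t),\qquad p_t=\frac12+\kappa(2t-1)\psi'(h_t).
\]
Then $p\in[\frac14,\frac34]$, and the chain rule gives
\begin{align*}
 \partial_t\Psi&=p\,\partial_t\varphi^n+(1-p)\,\partial_t\varphi^k+2\kappa\psi(h),\\
 \Gamma(\Psi)&=p\,\Gamma(\varphi^n)+(1-p)\,\Gamma(\varphi^k)-p(1-p)\Gamma(h).
\end{align*}
In particular, $\Psi$ satisfies~\eqref{eq:energy}. As $\frac12p(1-p)\ge\frac1{16}$ and $2\kappa\psi(h)\le\frac\lambda{16}h^2$, we obtain from~\eqref{eq:HJB} that
\begin{align*}
 \int w^2\,\mathcal H(\Psi)\,dm\le{}&-\frac{\eps_n}2\int\Gamma(pw^2,\varphi^n)\,dm-\frac{\eps_k}2\int\Gamma((1-p)w^2,\varphi^k)\,dm\\
 &+\frac1{16}\int w^2\big(\lambda h^2-\Gamma(h)\big)\,dm
\end{align*}
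for $w\in\cW$ and each $t>0$. We have
\[
 |\Gamma(pw^2,\varphi^n)|\le\big(2|w|\Gamma(w)^{1/2}+w^2\Gamma(h)^{1/2}\big)\Gamma(\varphi^n)^{1/2},
\]
and similarly for $k$. By~\eqref{eq:energy}, the first two terms are thus $O(\eps_n+\eps_k)$ in $L^1(dt)$. The positive part of the third term is uniformly bounded. It tends to zero for every $t>0$ by~\eqref{eq:P}, because $h_t\to0$ weak*. This proves~\eqref{eq:almost}.

\medskip
\textit{Step 3.} Let $\Theta(r,r')=\frac{r+r'}2+\kappa\psi(r-r')$. This function is Lipschitz and nondecreasing in both variables, and
\[
 -\Psi_0=\Theta(-\varphi^n_0,-\varphi^k_0),\qquad\Psi_1=\Theta(\varphi^n_1,\varphi^k_1).
\]
The bracket in the statement equals $J(\Theta(u_n,u_k),\Theta(v_n,v_k))$. By~\eqref{eq:ends}, it is at most $J(-\Psi_0,\Psi_1)+o(1)$. Any weak* cluster point of $(-\Psi_0,\Psi_1)$ is a bounded element of $K_0$ by Lemma~\ref{le:sub}, and hence $\limsup J(-\Psi_0,\Psi_1)\le I_0$.
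\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}\,\textup{(a), (b)}]
By Lemmas~\ref{le:dual} and~\ref{le:exist}, the potentials exist and are unique for $\eps\le\tau$, and $I_\eps$ decreases to a limit $I_{0+}\ge I_0$. Let $\eps_n\to0$ with $\eps_n\le\tau$, and write $(f_n,g_n)=(f_{\eps_n},g_{\eps_n})$.

\medskip
\textit{Step 1.} We show that truncation costs little, uniformly in $n$. As $(f_n,g_n)\in K_{\eps_n}\subset K_\tau$, the functions $(f_n\oplus g_n)^+$ are uniformly integrable under $\pi_\tau$. Lemma~\ref{le:int}\,(i) gives
\begin{equation}\label{eq:value}
 \int f_n\oplus g_n\,d\pi_\tau=\int f_n\oplus g_n\,d\pi_{\eps_n}=I_{\eps_n}\ge0.
\end{equation}
By Lemma~\ref{le:tight}, the sets $E_{n,L}=\{(x,y):|f_n(x)|\vee|g_n(y)|>L\}$ satisfy $\sup_n\pi_\tau(E_{n,L})\to0$ as $L\to\infty$. Hence $\delta_L:=\sup_n\int_{E_{n,L}}(f_n\oplus g_n)^+\,d\pi_\tau\to0$, and~\eqref{eq:trunc} yields
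\begin{equation}\label{eq:loss}
 J(f^L_n,g^L_n)\ge I_{\eps_n}-\delta_L.
\end{equation}

\medskip
\textit{Step 2.} By~\eqref{eq:trunc}, $e^{(f^L_n\oplus g^L_n)/\eps_n}\le1+e^{(f_n\oplus g_n)/\eps_n}$. As $\|P_{\eps_n}\|\le1$, Proposition~\ref{pr:gain} applies to $(f^L_n,g^L_n)$. Using~\eqref{eq:loss} and a diagonal argument, we find one subsequence along which, for all $L\in\N$,
\begin{equation}\label{eq:Cauchy}
 (I_{0+}-I_0)+\kappa\limsup_{n,k\to\infty}J\big(\psi(f^L_n-f^L_k),\psi(g^L_n-g^L_k)\big)\le\delta_L.
\end{equation}
Both terms on the left are nonnegative. Thus $I_{0+}=I_0$, which completes (a).

\medskip
\textit{Step 3.} Removing the truncations changes the value of $J$ in~\eqref{eq:Cauchy} by at most $4\sup_n\pi_\tau(E_{n,L})$. As $\kappa>0$ does not depend on $L$, letting $L\to\infty$ shows that the subsequence is Cauchy in probability.

\medskip
\textit{Step 4.} Let $(f,g)$ be the limit in probability along any subsequence. It inherits the normalization. By Lemma~\ref{le:mono} it belongs to each of the closed sets $K_\eps$, hence to $K_0$. From~\eqref{eq:loss} we get $I_0\ge J(f^L,g^L)\ge I_0-\delta_L$, so $(f,g)$ are Kantorovich potentials.

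\medskip
\textit{Step 5.} Assume~\eqref{eq:U}, which covers the two cases in (b) by Lemma~\ref{le:U}. Lemma~\ref{le:int}\,(i) shows that $f_n\oplus g_n$ and $f\oplus g$ have integrals $I_{\eps_n}$ and $I_0$ under $\mu\otimes\nu$. In particular, all the potentials are integrable by Fubini's theorem. The positive parts of $f_n\oplus g_n$ converge in $L^1(\mu\otimes\nu)$ by~\eqref{eq:U}. As $I_{\eps_n}\to I_0$, so do the negative parts, by Scheff\'e's lemma. Integrating over $y$, we see that $f_n-f+c_n\to0$ in $L^1(\mu)$ for some constants $c_n$. Convergence in probability forces $c_n\to0$. The argument for $g_n$ is the same.
\end{proof}

\section{Intermediate Times}\label{se:times}

The sets $K_\eps$ allow us to pass from the endpoints to the interior without differentiating the potentials.

\begin{proof}[Proof of Theorem~\ref{th:main}\,\textup{(c)}]
\textit{Step 1.} Let $A,B\in\cB$ and $M=d(A,B)$. The function $M-d_B\wedge M$ belongs to $\D_0$ and vanishes on $A$, so it is at most $d_A$. Thus $d(A,B)\le d_A+d_B$ a.e., and
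\[
 \essinf_Af+\essinf_Bg\le\frac{(d_A+d_B)^2}2\le\frac{d_A^2}{2t}+\frac{d_B^2}{2(1-t)}.
\]
This shows $\phi^-_t\le\phi^+_t$. By Lemma~\ref{le:K0} we have $\phi^+_t<\infty$ and $\phi^-_t>-\infty$, so both are finite. Let $\phi_t$ denote either of them. From~\eqref{eq:HL} and $d(A,C)=\essinf_Cd_A$, we read off that
\begin{equation}\label{eq:HLadm}
 (tf,t\phi_t)\in K_0,\qquad\big(-(1-t)\phi_t,(1-t)g\big)\in K_0.
\end{equation}

\medskip
\textit{Step 2.} Fix $\eps\le\tau$, and let $F=ae^{f_\eps/\eps}$ and $G=be^{g_\eps/\eps}$. The measure
\[
 \mathbb P(dx,dz,dy)=F(x)G(y)\,m(dz)\,P_{\eps t}(z,dx)\,P_{\eps(1-t)}(z,dy)
\]
has $(x,y)$-marginal $\pi_\eps$ and $z$-marginal $\mu^\eps_t$. In particular, $r=\sqrt{F_tG_t}$ is a unit vector. As $F_t,G_t>0$, both are a.e.\ finite, and $G_t=re^{\theta^\eps_t/\eps}$, $F_t=re^{-\theta^\eps_t/\eps}$. Define
\[
 Z_0=(f-f_\eps)(x)+(\phi_t-\theta^\eps_t)(z),\qquad Z_1=(g-g_\eps)(y)-(\phi_t-\theta^\eps_t)(z).
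\]
By~\eqref{eq:HLadm} and $K_0\subset K_{\eps t}$,
\[
 \mathbb E\,e^{Z_0/\eps}=\int a(x)r(z)\,e^{(f(x)+\phi_t(z))/\eps}\,m_{\eps t}(dx,dz)\le1,
\]
and likewise $\mathbb E\,e^{Z_1/\eps}\le1$. Hence $\mathbb EZ_i^+\le\eps/e$. The two assertions that are uniform in $t$ now follow from
\[
 |\theta^\eps_t-\phi_t|(z)\le Z_0^++Z_1^++|f-f_\eps|(x)+|g-g_\eps|(y).
\]

\medskip
\textit{Step 3.} As $FP_\eps G=a^2$, Lemma~\ref{le:Schur} for the functions $F,G_t$ and the time $\eps t$ shows that $(tf_\eps,t\theta^\eps_t)\in K_{\eps t}$. Let $\beta\in\R$, let $C\subset\{\phi^+_t<\beta\}$ have finite measure, and set $C_n=C\cap\{\theta^{\eps_n}_t\ge\beta\}$. We claim that $m(C_n)\to0$. If not, $\1_{C_n}$ has a weak cluster point that dominates $c\1_{C'}$ for some $c>0$ and some $C'\subset C$ in $\cB$.

Let $A\in\cB$ and $\alpha<\essinf_Af$. The indicators of $A_n=A\cap\{f_{\eps_n}\ge\alpha\}$ converge to $\1_A$ strongly in $L^2$. For fixed $s>0$ and large $n$, Lemma~\ref{le:mono} gives
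\[
 \langle\1_{A_n},P_s\1_{C_n}\rangle\le\sqrt{m(A)m(C)}\,e^{-t(\alpha+\beta)/s}.
\]
In the limit, $c\,m_s(A\times C')$ obeys the same bound. Then~\eqref{eq:HR} shows that $t(\alpha+\beta)\le d(A,C')^2/2\le d_A^2/2$ on $C'$. As $A$ and $\alpha$ were arbitrary, $\phi^+_t\ge\beta$ on $C'$, a contradiction.

Since $\phi^+_t$ is finite, the claim implies that $(\theta^{\eps_n}_t-\phi^+_t)^+\to0$ in measure on sets of finite measure. The lower bound by $\phi^-_t$ is symmetric.
\end{proof}

\section{Examples}\label{se:examples}

We begin with two criteria for (P).

\begin{proposition}\label{pr:density}
Suppose that for each $t>0$, we have $P_t(x,\cdot)\ll m$ for a.e.\ $x$. Then \textup{(P)} holds with $\cW=\D_b$ and any $\lambda>0$.
\end{proposition}

\begin{proof}
Let $w\in\D_b$ and let $h_n\in\D_b$ tend to zero weak*. It suffices to consider subsequences along which $\int w^2\Gamma(h_n)\,dm$ is bounded. Then $\cE(wh_n)$ is bounded. By the hypothesis, $P_t(wh_n)\to0$ a.e., and hence in $L^2$ because $|P_t(wh_n)|\le CP_t|w|$. As $\|k-P_tk\|^2\le t\cE(k)$ for $k\in\D$, it follows that $\|wh_n\|\to0$.
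\end{proof}

For the second criterion, let $m$ be a probability measure on $\X=\R^\N$. Suppose that its marginal on $\R^N$ has a density $e^{-V_N}$ with $V_N-\lambda|x|^2/2$ convex, for a fixed $\lambda>0$ and all $N$. Let $\Gamma(h)=\sum_i(\partial_ih)^2$ on smooth cylinder functions with bounded derivatives. We assume that the resulting form is closable and take its closure.

\begin{proposition}\label{pr:logconcave}
This diffusion is irreducible and satisfies \textup{(P)}. So does any symmetric diffusion with the same domain whose reference measure and carr\'e du champ satisfy $cm\le\tilde m\le m/c$ and $\tilde\Gamma\ge c\Gamma$ for some $c>0$.
\end{proposition}

\begin{proof}
Let $Q=Q'\times\R\times\R\times\cdots$ with $Q'\subset\R^N$ convex and $m(Q)>0$, and let $h_Q$ be the mean of $h$ on $Q$. The Brascamp--Lieb inequality~\cite{BL} states that
\[
 \lambda\int_Q(h-h_Q)^2\,dm\le\int_Q\Gamma(h)\,dm
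\]
for cylinder functions, and this extends to $\D$ by closure. The case $Q=\X$ gives a spectral gap, and thus irreducibility.

Let $\cW=\bigcup_NC_c^\infty(\R^N)$. Given $w\in\cW$ and $\delta>0$, there is a finite sum over cubes $Q'$ with $c_Q\ge0$ and $w^2-\delta\le\sum c_Q\1_Q\le w^2$. If $h_n\to0$ weak*, then $(h_n)_Q\to0$. The lower limit in~\eqref{eq:P} is therefore at least $-\lambda\delta\sup_n\|h_n\|_\infty^2$, and $\delta$ is arbitrary. For the perturbed diffusion, the spectral gap persists and~\eqref{eq:P} holds with the constant $c^3\lambda$.
\end{proof}

Next, we identify~\eqref{eq:MK} with the usual transport problem. Let $\sd:\X\times\X\to[0,\infty]$ be a lower semicontinuous extended metric, and suppose that
\begin{equation}\label{eq:Lip}
 \D_0=\{h\in L^\infty:h\text{ has a version that is $1$-Lipschitz for }\sd\}.
\end{equation}
This combines the Rademacher and Sobolev-to-Lipschitz properties; see~\cite{DS}. It holds on connected Riemannian and sub-Riemannian manifolds with smooth positive weights, and on $\mathrm{RCD}(K,\infty)$ spaces~\cite{AGMR,AGS}. In all these cases there are transition densities. It also holds on Wiener space with the Cameron--Martin distance~\cite{ES}.

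\begin{lemma}\label{le:metric}
Under~\eqref{eq:Lip}, a pair belongs to $K_0$ if and only if it has a version with $u\oplus v\le\sd^2/2$ everywhere. Consequently, $I_0=\frac12W_2^2(\mu,\nu)$.
\end{lemma}

\begin{proof}
Suppose that $u\oplus v\le\sd^2/2$, and let $A,B\in\cB$. Choose $\sigma$-compact subsets $A',B'$ of full measure on which $u\ge\essinf_Au$ and $v\ge\essinf_Bv$. The functions $\sd(\cdot,A')\wedge M$ are Borel and belong to $\D_0$, so that $\inf_{A'\times B'}\sd\le d(A,B)$. Hence $(u,v)\in K_0$.

Conversely, take Lipschitz versions of a maximizing sequence for $d(A,B)$. They show that $\sd\ge d(A,B)$ on $A\times B$ after removing nullsets from $A$ and $B$. Apply this to the sets $\{u\ge\alpha\}\cap\X_k$ and $\{v\ge\beta\}\cap\X_k$, where $\alpha,\beta\in\mathbb Q$ and $\X_k\in\cB$ increase to $\X$; those among them that are null are removed entirely. Setting $u,v=-\infty$ on all the removed sets gives the required version. The last claim is then Kantorovich duality for lower semicontinuous costs \cite[Theorem~1.3]{Vi}.
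\end{proof}

In this setting, the interpolations are asymptotically geodesic.

\begin{corollary}
Under~\eqref{eq:Lip} and the hypotheses of Theorem~\ref{th:main}, we have $W_2(\mu^\eps_s,\mu^\eps_t)\to(t-s)W_2(\mu,\nu)$ for $0\le s<t\le1$, where $\mu^\eps_0=\mu$ and $\mu^\eps_1=\nu$.
\end{corollary}

\begin{proof}
Set $\theta^\eps_0=-f_\eps$ and $\theta^\eps_1=g_\eps$, and let $(X_t)$ be the Schr\"odinger bridge. Consider the reference measure in~\eqref{eq:SP} for the marginals $\mu^\eps_s,\mu^\eps_t$ and the noise level $\eps(t-s)$. Relative to it, the law of $(X_s,X_t)$ has density $\exp([\theta^\eps_t(y)-\theta^\eps_s(x)]/\eps)$. Lemmas~\ref{le:dual} and~\ref{le:metric} thus give
\[
 \frac{W_2^2(\mu^\eps_s,\mu^\eps_t)}{2(t-s)}\le\mathbb E\big[\theta^\eps_t(X_t)-\theta^\eps_s(X_s)\big],
\]
where the negative part of the integrand is integrable. Summed over the partition $0\le s<t\le1$, the right-hand sides add up to $I_\eps$, which tends to $\frac12W_2^2(\mu,\nu)$. The claim follows from the triangle inequality and the equality case of the Cauchy--Schwarz inequality.
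\end{proof}

Finally, let $m$ be the standard Gaussian measure on $\R^\N$. Then $(P_t)$ is the Ornstein--Uhlenbeck semigroup, and $\sd(x,y)^2=\sum_i(x_i-y_i)^2$ is infinite $m\otimes m$-a.e.

\begin{corollary}\label{co:Wiener}
On Wiener space, let $H(\mu|m),H(\nu|m)<\infty$. Then Theorem~\ref{th:main} applies with $\tau=1$, with convergence in $L^1$ and $I_0=\frac12W_2^2(\mu,\nu)$. If $\mu\sim m$, the Kantorovich potentials are unique and $(f_\eps,g_\eps)$ converges to them as $\eps\to0$.
\end{corollary}

\begin{proof}
Condition (P) holds by Proposition~\ref{pr:logconcave}. Borell's reverse hypercontractivity~\cite{Bo} states that $\int FP_1G\,dm\ge\|F\|_{L^p}\|G\|_{L^p}$ for $F,G\ge0$ and $p=1-e^{-1/2}$. Hence $\int e^{p(u\oplus v)}\,d(m\otimes m)\le1$ for $(u,v)\in K_1$. As $H(\mu\otimes\nu|m\otimes m)<\infty$, the argument of Lemma~\ref{le:int}\,(ii) yields~\eqref{eq:U}. This gives $I_1<\infty$ and, by Step~5 in Section~\ref{se:proof}, convergence in $L^1$.

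For uniqueness, let $(f,g)$ and $(f',g')$ be Kantorovich potentials, in the versions of Lemma~\ref{le:metric}, and let $\pi$ be an optimal coupling. By Lemma~\ref{le:int}\,(i), $f\oplus g=\sd^2/2=f'\oplus g'$ holds $\pi$-a.s. As $\mu\sim m$, for $m$-a.e.\ $x$ there is thus a point $y$ such that
\[
 f(x+se_i)\le f(x)+s(x_i-y_i)+s^2/2,\qquad s\in\R,\ i\in\N,
\]
and the same holds for $f'$ with the same $y$. On almost every line in the direction $e_i$, the functions $f$ and $f'$ therefore agree a.e.\ with semiconcave functions that have the same derivative a.e. So $f-f'$ does not depend on any single coordinate, and it is constant by Kolmogorov's zero-one law. The normalization gives $f=f'$, and then $g=g'$.
\end{proof}

\section{A Spectral Gap Is Not Enough}\label{se:counter}

In the following example, the $n$-th coordinate can move at an appreciable speed in two places. One is a thin layer near the marginals, and the other is a remote region which provides the spectral gap. At noise level $\eps_n$ the layer is too thin to be of use. Transport in that coordinate is then expensive, and the potential correlates with it.

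\begin{proof}[Proof of Theorem~\ref{th:counter}]
\textit{Step 1.} Let $\T=\R/2\pi\mathbb Z$ and $\X=[0,9]\times\T^\N$, with points $(y,\omega)$ and the uniform probability measure $m$. For numbers $\delta_j\in(0,1)$ to be chosen, let
\[
 \Gamma(h)=(\partial_yh)^2+\sum_{j\ge1}\beta_j(y)(\partial_{\omega_j}h)^2,\qquad\beta_j=\delta_j+4^j\1_{[0,\delta_j]}+\1_{[8,9]},
\]
on smooth cylinder functions. Fourier expansion in $\omega$ turns this form into a direct sum of Neumann Schr\"odinger forms on $[0,9]$, with bounded potentials $\sum_jk_j^2\beta_j$ indexed by finitely supported integer sequences~$k$. Hence it is closable. As the potential is at least $\1_{[8,9]}$ for $k\ne0$, the closure has a spectral gap. By the Feynman--Kac formula, the associated process $X_t=(Y_t,\omega(t))$ consists of a reflected Brownian motion $Y$ and
\[
 \omega_j(t)=\omega_j(0)+W_j\Big(\int_0^t\beta_j(Y_s)\,ds\Big),
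\]
where the $W_j$ are independent Brownian motions. Define
\[
 \mu=9\cdot\1_{\{y\le1\}}\,m,\qquad\nu=\Big(1+\sum_{j\ge1}4^{-j}\cos\omega_j\Big)\mu,\qquad\nu_n=\Big(1+\sum_{j<n}4^{-j}\cos\omega_j\Big)\mu.
\]
Property~\eqref{eq:U} holds with $\tau=1$ by Lemma~\ref{le:U}. In the proof of Theorem~\ref{th:main}\,(a), (b), all steps except Step~3 remain valid under a spectral gap, with $\lambda=\kappa=0$. Therefore (a) holds, the potentials are integrable, and any subsequence converging in probability converges in $L^1$.

\medskip
\textit{Step 2.} We choose $\eps_n$ and $\delta_n$ by induction. The process $(Y,\omega_1,\dots,\omega_{n-1})$ depends only on $\delta_1,\dots,\delta_{n-1}$. It is uniformly elliptic and has transition densities, so Theorem~\ref{th:main} applies to it with the projections of $\mu$ and $\nu_n$ as marginals. Denote the values by $I^n_\eps\downarrow I^n_0$, and let $(u,v)$ be integrable Kantorovich potentials. Choose $\eps_n\in(0,1/n)$ and then $\delta_n$ such that
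\begin{equation}\label{eq:choice}
 I^n_{\eps_n}-I^n_0+\eps_n\log60\le4^{-n-1},\qquad\delta_n=\frac{\eps_ne^{-20/\eps_n}}{1+4^n}.
\end{equation}
For this finite-dimensional diffusion, a function with $\Gamma(h)\le1$ is $1$-Lipschitz in~$y$, and near $y=0$ it is $2^{-j}$-Lipschitz in $\omega_j$. Its oscillation on $\{y\le1\}$ is thus at most $2+\pi<6$. It follows that $\esssup u+\esssup v\le18$.

\medskip
\textit{Step 3.} Write $\eps=\eps_n$. We bound $I_\eps$ from below by testing with $\tilde u=u-\cos\omega_n$ and $\tilde v=v+\cos\omega_n$, for which $J(\tilde u,\tilde v)=I^n_0+4^{-n}/2$. Start the process from $m$, and let $E$ be the event that $|W_n(\int_0^\eps\beta_n(Y_s)\,ds)|\le\eps$.

The probability that $Y_0\le1$ and $Y$ reaches $8$ by time $\eps$ is at most $2e^{-49/(2\eps)}$. If $Y$ does not reach $8$, the clock of $W_n$ equals $\delta_n\eps+4^n\int_0^\eps\1_{[0,\delta_n]}(Y_s)\,ds$, and this variable has mean at most $(1+4^n)\delta_n\eps$. By Chebyshev's inequality and~\eqref{eq:choice},
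\[
 \mathbb P(E^c,\ Y_0\le1)\le2e^{-49/(2\eps)}+(1+4^n)\delta_n/\eps\le3e^{-20/\eps}.
\]
Let $b_n^2=d\nu_n/dm$. Then $b\le2b_n$ and $a(X_0)b(X_\eps)\le18\cdot\1_{\{Y_0\le1\}}$. On $E$, the two cosines differ by at most $\eps$. Using $(u,v)\in K_\eps$ for the finite-dimensional diffusion, we get
\begin{align*}
 \int e^{(\tilde u\oplus\tilde v)/\eps}\,dR_\eps
 &\le2e\,\mathbb E\big[a(X_0)b_n(X_\eps)e^{(u(X_0)+v(X_\eps))/\eps}\big]+18e^{20/\eps}\,\mathbb P(E^c,\ Y_0\le1)\\
 &\le2e+54<60.
\end{align*}
Jensen's inequality and~\eqref{eq:choice} now give
\begin{equation}\label{eq:gap}
 I_{\eps_n}\ge I^n_0+4^{-n}/2-\eps_n\log60\ge I^n_{\eps_n}+4^{-n-1}.
\end{equation}

\medskip
\textit{Step 4.} The semigroup preserves functions of $(y,\omega_1,\dots,\omega_{n-1})$. The finite-dimensional Schr\"odinger potentials therefore define, through~\eqref{eq:pot}, a coupling of $\mu$ and $\nu_n$ on $\X\times\X$ with cost $I^n_{\eps_n}$. The set $K_{\eps_n}$ does not depend on the marginals, so Lemma~\ref{le:dual} for $(\mu,\nu_n)$ yields
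\[
 \int f_{\eps_n}\,d\mu+\int g_{\eps_n}\,d\nu_n\le I^n_{\eps_n}.
\]
Subtracting this from $J(f_{\eps_n},g_{\eps_n})=I_{\eps_n}$ and using~\eqref{eq:gap}, we arrive at
\[
 \int g_{\eps_n}\zeta_n\,d\mu\ge\frac14,\qquad\zeta_n:=\sum_{j\ge n}4^{n-j}\cos\omega_j.
\]
The functions $\zeta_n$ are uniformly bounded and tend to zero weak*. Hence no subsequence of $(g_{\eps_n})$ converges in $L^1(\mu)=L^1(\nu)$. By Step~1, no subsequence of $(f_{\eps_n},g_{\eps_n})$ converges in probability.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Ai}
S.~Aida.
\newblock Uniform positivity improving property, Sobolev inequalities, and spectral gaps.
\newblock {\em J. Funct. Anal.}, 158(1):152--185, 1998.

\bibitem{AGMR}
L.~Ambrosio, N.~Gigli, A.~Mondino, and T.~Rajala.
\newblock Riemannian Ricci curvature lower bounds in metric measure spaces with $\sigma$-finite measure.
\newblock {\em Trans. Amer. Math. Soc.}, 367(7):4661--4701, 2015.

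\bibitem{AGS}
L.~Ambrosio, N.~Gigli, and G.~Savar\'e.
\newblock Metric measure spaces with Riemannian Ricci curvature bounded from below.
\newblock {\em Duke Math. J.}, 163(7):1405--1490, 2014.

\bibitem{AH}
T.~Ariyoshi and M.~Hino.
\newblock Small-time asymptotic estimates in local Dirichlet spaces.
\newblock {\em Electron. J. Probab.}, 10:1236--1259, 2005.

\bibitem{BS}
M.~Beiglb\"ock and W.~Schachermayer.
\newblock Duality for Borel measurable cost functions.
\newblock {\em Trans. Amer. Math. Soc.}, 363(8):4203--4224, 2011.

\bibitem{BGL}
S.~G. Bobkov, I.~Gentil, and M.~Ledoux.
\newblock Hypercontractivity of Hamilton--Jacobi equations.
\newblock {\em J. Math. Pures Appl.}, 80(7):669--696, 2001.

\bibitem{Bo}
C.~Borell.
\newblock Positivity improving operators and hypercontractivity.
\newblock {\em Math. Z.}, 180(2):225--234, 1982.

\bibitem{BH}
N.~Bouleau and F.~Hirsch.
\newblock {\em Dirichlet forms and analysis on Wiener space}.
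\newblock De Gruyter, Berlin, 1991.

\bibitem{BL}
H.~J. Brascamp and E.~H. Lieb.
\newblock On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation.
\newblock {\em J. Funct. Anal.}, 22(4):366--389, 1976.

\bibitem{BDK}
C.~Brizzi, L.~De~Pascale, and A.~Kausamo.
\newblock A regularized transportation cost stemming from entropic approximation.
\newblock {\em Preprint arXiv:2501.03906}, 2025.

\bibitem{CCGT}
A.~Chiarini, G.~Conforti, G.~Greco, and L.~Tamanini.
\newblock Gradient estimates for the Schr\"odinger potentials: convergence to the Brenier map and quantitative stability.
\newblock {\em Comm. Partial Differential Equations}, 48(6):895--943, 2023.

\bibitem{CT}
G.~Conforti and L.~Tamanini.
\newblock A formula for the time derivative of the entropic cost and applications.
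\newblock {\em J. Funct. Anal.}, 280(11):108964, 2021.

\bibitem{Cs}
I.~Csisz\'ar.
\newblock $I$-divergence geometry of probability distributions and minimization problems.
\newblock {\em Ann. Probab.}, 3:146--158, 1975.

\bibitem{Da}
E.~B. Davies.
\newblock Explicit constants for Gaussian upper bounds on heat kernels.
\newblock {\em Amer. J. Math.}, 109(2):319--333, 1987.

\bibitem{DS}
L.~Dello~Schiavo and K.~Suzuki.
\newblock Rademacher-type theorems and Sobolev-to-Lipschitz properties for strongly local Dirichlet spaces.
\newblock {\em J. Funct. Anal.}, 281(11):109234, 2021.

\bibitem{ES}
O.~Enchev and D.~W. Stroock.
\newblock Rademacher's theorem for Wiener functionals.
\newblock {\em Ann. Probab.}, 21(1):25--33, 1993.

\bibitem{FU}
D.~Feyel and A.~S. \"Ust\"unel.
\newblock Monge--Kantorovitch measure transportation and Monge--Amp\`ere equation on Wiener space.
\newblock {\em Probab. Theory Related Fields}, 128(3):347--385, 2004.

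\bibitem{FG}
H.~F\"ollmer and N.~Gantert.
\newblock Entropy minimization and Schr\"odinger processes in infinite dimensions.
\newblock {\em Ann. Probab.}, 25(2):901--926, 1997.

\bibitem{GT}
N.~Gigli and L.~Tamanini.
\newblock Second order differentiation formula on $\mathrm{RCD}^*(K,N)$ spaces.
\newblock {\em J. Eur. Math. Soc.}, 23(5):1727--1795, 2021.

\bibitem{HR}
M.~Hino and J.~A. Ram\'irez.
\newblock Small-time Gaussian behavior of symmetric diffusion semigroups.
\newblock {\em Ann. Probab.}, 31(3):1254--1295, 2003.

\bibitem{Le12}
C.~L\'eonard.
\newblock From the Schr\"odinger problem to the Monge--Kantorovich problem.
\newblock {\em J. Funct. Anal.}, 262(4):1879--1920, 2012.

\bibitem{Le14}
C.~L\'eonard.
\newblock A survey of the Schr\"odinger problem and some of its connections with optimal transport.
\newblock {\em Discrete Contin. Dyn. Syst.}, 34(4):1533--1574, 2014.

\bibitem{Mi}
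T.~Mikami.
\newblock Monge's problem with a quadratic cost by the zero-noise limit of $h$-path processes.
\newblock {\em Probab. Theory Related Fields}, 129(2):245--260, 2004.

\bibitem{MTV}
L.~Monsaingeon, L.~Tamanini, and D.~Vorotnikov.
\newblock The dynamical Schr\"odinger problem in abstract metric spaces.
\newblock {\em Preprint arXiv:2012.12005}, 2020.

\bibitem{MP}
G.~Mulcahy and S.~Pal.
\newblock Diffusion approximations to Schr\"odinger bridges and the convergence of entropic potentials.
\newblock {\em Preprint arXiv:2609.22595}, 2026.

\bibitem{NW}
M.~Nutz and J.~Wiesel.
\newblock Entropic optimal transport: convergence of potentials.
\newblock {\em Probab. Theory Related Fields}, 184:401--424, 2022.

\bibitem{Sa}
M.~Sa\u{g}lam.
\newblock Near log-convexity of measured heat in (discrete) time and consequences.
\newblock {\em Preprint arXiv:1808.06717}, 2018.

\bibitem{Vi}
C.~Villani.
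\newblock {\em Topics in optimal transportation}.
\newblock American Mathematical Society, Providence, RI, 2003.

\end{thebibliography}
\end{document}
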